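# On the Complexity of Two-Party Information Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold $n$-bit databases and want to estimate their inner product. Haitner, Mazor, Silbak and Tsfadia [STOC '22] showed that doing so accurately under computational differential privacy requires key agreement. We show that public-key cryptography is needed under a far weaker demand: that the protocol leak noticeably less than one whole database.

We measure leakage by the number of bits an *efficient* observer saves when compressing the inputs. Unless infinitely-often oblivious transfer exists, every efficient protocol with mean squared error $Dn$ leaks $1-h\big(\frac{1-\sqrt{1-D}}2\big)$ bits per entry to the parties, where $h$ is the binary entropy. Unless infinitely-often key agreement exists, it leaks as much to an eavesdropper. Randomized response attains this bound for every $D$. We also prove linear bounds for all non-additive counting queries, Gap-Hamming distance, inner product modulo two, and set disjointness.

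Our main tool is a dichotomy for arbitrary efficient protocols: without oblivious transfer, whatever one party can efficiently infer about the other is common knowledge. Separately, we answer a question of Haitner et al. by proving that the inner product condenses two independent *computational* strong Santha-Vazirani sources.

## 1 Introduction

Two organizations hold different attributes $x,y\in\{-1,1\}^n$ of the same $n$ individuals, and want to estimate the correlation $\langle x,y\rangle$. One of them could send its database to the other, disclosing $n$ bits. With oblivious transfer (OT), they could instead run a secure computation and disclose only the answer. We ask what lies between these two options.

This question has been studied for differential privacy. McGregor et al. [MMPRTV10] proved that information-theoretic differential privacy forces error about $\sqrt n$. Haitner, Mazor, Silbak and Tsfadia [HMST22] proved that beating this error under *computational* differential privacy (CDP) implies key agreement (KA). Together with Yan [HMSTY25], they later obtained OT when the error is $O(n^{1/6})$.

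These reductions recover one entry from all the others, so they depend on the full strength of differential privacy. They say nothing about a protocol that publishes a short hash of each database, or gives away one percent of the records.

**Computational leakage.** A much more permissive measure is the total amount of information revealed. Information complexity gives linear lower bounds on this amount [KLLRX12, BGPW13], but only for unbounded observers. A transcript may determine the inputs and still be useless to an efficient one. We therefore count only information that can be used efficiently, following the compression-based entropy of Yao [Yao82, BSW03].

A *compressor* is a probabilistic polynomial-time (PPT) algorithm $C$ that maps a string $s$ and side information $v$ to a string $C(s\mid v)$. A PPT decoder, given $C(s\mid v)$, $v$ and the same coins, must always recover $s$.

**Definition 1.1 (Leakage).** Run a protocol $\Pi=(\mathsf A,\mathsf B)$ with security parameter $\kappa$ on random inputs $X,Y$ of $n=n(\kappa)$ entries. Let $V_{\mathsf A},V_{\mathsf B}$ be the views and $T$ the transcript. Define
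$$\mathrm{Leak}(\Pi)=\sup_{C,C'}\ \limsup_{\kappa}\ \tfrac1n\Big(H(X\mid Y)-\mathbb E|C(X\mid V_{\mathsf B})|+H(Y\mid X)-\mathbb E|C'(Y\mid V_{\mathsf A})|\Big),$$
$$\mathrm{Leak}^{\rm ext}(\Pi)=\sup_{C}\ \limsup_{\kappa}\ \tfrac1n\Big(H(X,Y)-\mathbb E|C(X,Y\mid T)|\Big).$$

With unbounded compressors, these would be the internal and external information costs per entry. Unless stated otherwise, the inputs are uniform and independent.

**Question 1.2.** Which assumptions are needed to leak less than information complexity allows?

### 1.1 Our Results

#### 1.1.1 The Leakage of Estimating the Inner Product

A protocol with output $Z$ has *error $D$* for the inner product if $\limsup_\kappa\frac1n\mathbb E(Z-\langle X,Y\rangle)^2\le D$. Always outputting zero gives error $1$. For $D\in[0,1]$, let
$$R(D)=1-h\left(\frac{1-\sqrt{1-D}}2\right).$$
We write io-OT and io-KA for protocols that are correct and secure on an infinite set of security parameters.

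**Theorem 1.3 (Main result).** Let $\Pi$ be a PPT protocol with error $D$ for the inner product.

1. If $\mathrm{Leak}(\Pi)<R(D)$, then io-OT exists.
2. If $\mathrm{Leak}^{\rm ext}(\Pi)<R(D)$, then io-KA exists.

The threshold is exact. In randomized response, $\mathsf A$ sends a copy $\tilde x$ of $x$ with each entry flipped with probability $(1-\sqrt{1-D})/2$, and $\mathsf B$ announces $\sqrt{1-D}\,\langle\tilde x,y\rangle$. This has error $D$ and information cost $R(D)n+O(\log n)$.

The primitives are the right ones too. Secure computation from OT gives $D=0$ and $\mathrm{Leak}=0$. Encrypting $x$ under an agreed key gives $D=0$ and $\mathrm{Leak}^{\rm ext}=0$.

Two special cases illustrate the theorem.

- Suppose $\Pi$ is within $o(\sqrt n)$ of the inner product with probability $1-o(1)$. Clipping its output makes $D$ arbitrarily small, and $R(0)=1$. So *leaking only $0.99n$ bits already implies io-OT*.
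- Suppose $\Pi$ solves Gap-Hamming: it outputs the sign of $\langle x,y\rangle$ with probability $0.9$ whenever $|\langle x,y\rangle|\ge\sqrt n$. By the central limit theorem, the output has limiting correlation at least $\sqrt{2/\pi}\,(1.8e^{-1/2}-1)>0.07$ with $\langle X,Y\rangle/\sqrt n$. Scaling it gives $D<1$. So without io-OT, $\Pi$ leaks $\Omega(n)$ bits.

The proof of Theorem 1.3 is not black-box. Far below the threshold, we obtain the standard primitives by a black-box construction.

**Theorem 1.4.** There is a constant $c>0$ such that the following holds for every PPT protocol $\Pi$ with error $c$ for the inner product. If $\mathrm{Leak}(\Pi)\le c$, then OT exists. If $\mathrm{Leak}^{\rm ext}(\Pi)\le c$, then KA exists.

The proof also applies to differential privacy with a *constant* $\delta$. The theorems of [HMST22] and [HMSTY25] assume $\delta\le1/n^2$ and $\delta\le1/(3n)$, respectively.

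**Corollary 1.5.** For all constants $\varepsilon\ge0$ and $\delta<1/2$ there is $D>0$ such that a PPT $(\varepsilon,\delta)$-CDP protocol with error $D$ for the inner product implies io-OT.

The value $1/2$ is optimal: a public coin can choose which party sends its database, and the other party can publish a noisy answer. Our results do not cover the regime of [HMST22] in which the estimate is good only with small probability.

#### 1.1.2 Other Functions

Fix a finite set $\Sigma$ and $g:\Sigma\times\Sigma\to\mathbb Q$. Error for the *counting query* $\sum_ig(x_i,y_i)$ is defined as above. For distributions $p,q$ over $\Sigma$, the *interaction variance* is
$$\mathrm{Int}(p,q)=\min_{a,b:\Sigma\to\mathbb R}\ \mathbb E_{u\leftarrow p,\,v\leftarrow q}\big(g(u,v)-a(u)-b(v)\big)^2 .$$
Let $R_g(D)$ be the minimum of $\mathbb E[2\log|\Sigma|-H(p)-H(q)]$ over random pairs $(p,q)$ for which $\mathbb E[p\times q]$ is uniform and $\mathbb E\,\mathrm{Int}(p,q)\le D$. By compactness, the minimum is attained and $R_g$ is right-continuous.

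**Theorem 1.6 (All counting queries).** Theorem 1.3 holds for every counting query $g$, with $R_g$ in place of $R$.

Let $D_g$ be the interaction variance of the uniform distributions. It is zero exactly when $g$ has the form $a(u)+b(v)$. The parties achieve error $D_g$ by sending one number each, while $R_g(D)>0$ for every $D<D_g$. So any constant-factor improvement on that simple protocol costs either linear leakage or io-OT.

Two other classical lower bounds carry over as well.

**Theorem 1.7.** Assume io-OT does not exist, and let $\Pi$ be a PPT protocol with inputs in $\{0,1\}^n$.

1. If $\Pi$ computes $\langle X,Y\rangle\bmod2$ with probability $1-o(1)$, then $\mathrm{Leak}(\Pi)\ge1$.
2. If $\Pi$ decides set disjointness with probability $2/3$ on every input, then $\mathrm{Leak}(\Pi)$ is at least a positive universal constant. Here the pairs $(X_i,Y_i)$ are independent and uniform over $\{00,01,10\}$.

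#### 1.1.3 A Dichotomy for Oblivious Transfer

The results above rest on a theorem about arbitrary protocols.

**Theorem 1.8 (Informal; see Theorem 4.1).** Assume io-OT does not exist. In every efficient protocol, for every bounded value that $\mathsf A$ can compute, $\mathsf A$ can also compute $\mathsf B$'s best efficient estimate of that value, to any constant precision.

#### 1.1.4 Condensers for Computational Santha-Vazirani Sources

Haitner et al. [HMST22] deduced from their main theorem that the inner product of two independent strong Santha-Vazirani (SV) sources has high min-entropy. They left open whether this holds for computational sources. We prove that it does, and without the $\log n$ loss in their bound.

**Theorem 1.9.** Let $X,Y$ be independent computational $e^{-\varepsilon}$-strong SV sources over $\{-1,1\}^n$ (Definition 7.1). Then $\max_z\Pr[\langle X,Y\rangle=z]=O(e^{3\varepsilon}/\sqrt n)$.

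### 1.2 Perspective: Large Channels

Every non-trivial finite channel implies OT [Kil00, NW08]. As [HMST22] point out, this does not help with the views of an efficient protocol, because the reduction's running time grows with the size of the domain. Theorem 4.1 removes that dependence for correlations of constant strength. It assigns to every efficient protocol a limiting channel that records what efficient algorithms can see, and shows that this channel is either trivial or yields OT. Arguments from information complexity can then be carried out on the limiting channel.

### 1.3 Additional Related Work

Haitner, Nissim, Omri, Shaltiel and Silbak [HNOSS20] proved a dichotomy for key agreement. We take from them the idea of near-optimal efficient forecasters on an infinite set of security parameters. The KA part of Theorem 4.1 is essentially their theorem.

Haitner, Mazor, Shaltiel and Silbak [HMSS19] obtained OT from channels whose agreement exceeds a large constant times the square of their log-ratio leakage. Lemma 4.2 builds on their idea of amplifying by conditioning. It needs only a second-moment bound on the leakage, and has the sharp constant $1$.

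For unbounded observers, linear bounds for Gap-Hamming appear in [CR11, KLLRX12, BGPW13]. The slope of $R$ at $D=1$ agrees with the constant of [HLPS19] for estimating correlations. Revealing a prefix of $x$ and a suffix of $y$ is standard in direct-sum proofs [BBCR10].

OT is also known to follow from non-trivial private information retrieval [DMO00], from fully secure evaluation of suitable functions on large domains [HNRR04], and from inner-product correlations with bounded information-theoretic leakage [GIMS15].

### 1.4 Open Questions

Can "infinitely often" be removed at the exact threshold? Does our leakage bound have an analogue for estimates that are good only with inverse-polynomial probability? Finally, we show that $R_g$ is attained for the inner product, but not for every $g$.

### 1.5 Paper Organization

Section 2 outlines the proof, and Section 3 gives definitions and basic facts. Section 4 proves Theorems 1.3, 1.4 and 1.6 and Corollary 1.5, using the dichotomy proved in Section 5. Sections 6 and 7 prove Theorems 1.7 and 1.9.

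## 2 Our Technique

### 2.1 Protocols with Very Small Leakage

Suppose first that $\Pi$ is exact and leaks $o(n)$ bits. After running it, the parties split the entries at random into three parts, of relative sizes $\frac14,\frac14,\frac12$. Party $\mathsf A$ reveals $x$ on the first part, and $\mathsf B$ reveals $y$ on the third. This is the protocol of [HMST22], except that a middle part stays hidden.

Now $\mathsf B$ knows the inner product $b$ of the first part. By subtracting from the output, $\mathsf A$ knows the inner product $a$ of the first two parts. The middle part acts as noise that neither party knows. Indeed, a party who could estimate such a random subset sum unusually well could predict single entries, as in reconstruction attacks [DN03], and could therefore compress.

After division by $\sqrt n$, we have $\mathbb E[ab]=1/4$. The best efficient estimate of $a$ by $\mathsf B$ has $L^2$ norm $3^{-1/2}$, and that of $b$ by $\mathsf A$ has norm $8^{-1/2}$. For unbounded parties this is impossible. Their views are independent given the transcript, so Cauchy-Schwarz gives
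$$\mathbb E[ab]\le\big\|\mathbb E[a\mid V_{\mathsf B}]\big\|\cdot\big\|\mathbb E[b\mid V_{\mathsf A}]\big\|,\tag{1}$$
whereas $1/4>24^{-1/2}$.

We show that every violation of (1) by efficient estimates yields OT. Each party picks a secret and uses it to tilt a rejection-sampling test. The probability that both accept is governed by the left side of (1), while their additional knowledge is governed by the right side.

### 2.2 Protocols with Nearly Maximal Leakage

Assume now that there is no OT, so that (1) always holds for efficient estimates. Apply it with $b$ equal to $\mathsf B$'s best estimate of $a$. It then says that $\mathsf A$ knows $b$. Equivalently, the parties' best-estimate operators commute.

We split the entries into many random blocks. At stage $j$, party $\mathsf A$ reveals the blocks before $j$, and $\mathsf B$ reveals the blocks after $j$. Consider the part of the $j$th block sum that neither party can estimate at this stage. Commutation makes these parts orthogonal, and their squared norms add up to at most the error of $\Pi$.

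Next we show that the best estimate of a random block sum is essentially the sum of the best estimates of its terms. This reduces the problem to one random individual. For that individual, the dichotomy says that the two entries look independent given the parties' forecasts. Small error forces the forecasts to be informative, and arithmetic coding turns informative forecasts into compression.

## 3 Preliminaries

### 3.1 Notations

Logarithms are in base two. The length $n(\kappa)$ is efficiently computable, polynomially bounded, and tends to infinity. Parties are semi-honest. Algorithms are uniform, except for the tests in the definitions of CDP and SV sources. We ignore exponentially small rounding and sampling errors.

We assume that the output $Z$ is in the transcript. This does not affect leakage: a suitably rounded output has polynomially many values, and a compressor can try them all and record the best.

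We use arithmetic coding in the following form. Suppose each symbol $s_i$ has an efficiently computable forecast distribution $\hat p_i$, bounded away from zero, that depends on the side information and on earlier symbols. Then some compressor has output length at most $\sum_i\log(1/\hat p_i(s_i))+2$.

A protocol is *$(\varepsilon,\delta)$-CDP* if the following holds for every polynomial-size test of one party's view and all large $\kappa$. When one entry of the other party's input changes, the acceptance probabilities $\rho,\rho'$ satisfy $\rho\le e^\varepsilon\rho'+\delta$.

### 3.2 Oblivious Transfer and Key Agreement

A primitive exists *on* an infinite set $\mathcal I$ if its guarantees hold for all large $\kappa\in\mathcal I$.

**Definition 3.1.** In a *$\theta$-weak OT*, $\mathsf A$ outputs bits $(m_0,m_1)$ and $\mathsf B$ outputs bits $(c,m)$. With $e=m\oplus m_c$, we require:

- $\Pr[e=1]\le\theta$.
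- No PPT guesses $c$ from $(V_{\mathsf A},e)$ with probability above $\frac12+\theta$.
- No PPT guesses $m_{1-c}$ from $(V_{\mathsf B},e)$ with probability above $\frac12+\theta$.

In a *$\theta$-weak KA*, the parties' output bits differ with probability at most $\theta$, and no PPT guesses $\mathsf A$'s bit from the transcript with probability above $\frac12+\theta$.

**Theorem 3.2 (Amplification [Wul07, Hol05]).** There is a constant $\theta_0>0$ such that fixed black-box transformations turn $\theta_0$-weak OT into OT, and $\theta_0$-weak KA into KA.

These reductions keep $\kappa$ fixed, so they apply on any infinite set. The same is true of the construction of KA from OT [GKMRV00].

### 3.3 The Limit of an Experiment

An *experiment* is a PPT sampler, accompanied by an independent infinite public random tape. A *view* is a polynomial-time function of the sample. An *efficient variable* is a real-valued polynomial-time function of the sample and the tape, whose fourth moment is bounded uniformly in $\kappa$. It is *computable from* a view $V$ if it can be evaluated in polynomial time from $V$ and the tape.

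A randomized algorithm takes its coins from a part of the tape that the other variables under discussion do not read. When a protocol evaluates efficient variables, $\mathsf A$ samples and sends the required prefix of the tape.

There are countably many experiments and efficient variables, and the laws of each variable form a tight family. By Prokhorov's theorem and diagonalization, every infinite set of security parameters has an infinite subset $\mathcal I$ along which, for every experiment, the joint law of all its efficient variables converges weakly. We call such a set *convergent*.

Fix a convergent set. Each experiment now has a *limit space*, an ordinary probability space on which all its efficient variables are defined. The moment bound ensures that $\mathbb E[f]$ and $\mathbb E[ff']$ converge to their values in the limit space. Relations given by continuous functions, such as products and clipping, pass to the limit.

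For random variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the limit space. Let $\mathcal F_V$ be the completed $\sigma$-algebra generated by the variables computable from $V$. Let $P_V=\mathbb E[\,\cdot\mid\mathcal F_V]$. Thus $P_Vf$ is the limit of the best efficient estimates of $f$ from $V$.

**Proposition 3.3.**

1. Bounded variables computable from $V$ are dense in $L^2(\mathcal F_V)$. If the target takes values in an interval, in $\{-1,1\}$, or in the distributions over a finite set, the approximations can do so too.
2. Let $r$ be a bounded efficient variable, and let $f$ be a PPT function of $V$ and the tape. If $\limsup_{\mathcal I}\mathbb Ef^2\le K^2$, then $\limsup_{\mathcal I}|\mathbb E[fr]|\le K\|P_Vr\|$.
3. Consider a constant number of independent experiments, with separate tapes, views $V_i$, and bounded efficient variables $f_i$. For $V=(V_1,V_2,\dots)$, we have $P_V\prod_if_i=\prod_iP_{V_i}f_i$.

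*Proof.* (1) These variables form an algebra over $\mathbb Q$ that generates $\mathcal F_V$, so density follows from the monotone class theorem. To obtain the stated ranges, clip, take signs, or project onto the simplex.

(2) For bounded $f$, the limit is $\langle f,r\rangle=\langle f,P_Vr\rangle$. In general, clipping $f$ at level $K'$ changes $\mathbb E[fr]$ by $O(K^2/K')$. Let $K'\to\infty$.

(3) Take $\hat f_i$ computable from $V_i$, with the same bound as $f_i$ and with $\|\hat f_i-P_{V_i}f_i\|\le\eta$. Let $f$ be bounded and computable from $V$. In $\mathbb E[f\prod_if_i]$, replace the $f_i$ by the $\hat f_i$ one at a time. Step $i$ changes the expectation by $\mathbb E[f'(f_i-\hat f_i)]$, where $f'$ is bounded and can be computed from $V_i$ by sampling the other experiments. By (2), the change is $O(\eta)$. Let $\eta\to0$ and use (1). ∎

## 4 Oblivious Transfer from Low-Leakage Protocols

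We use two results that are proved in Section 5. For a protocol with no inputs, write $\mathcal F_{\mathsf A},\mathcal F_{\mathsf B}$ and $P_{\mathsf A},P_{\mathsf B}$ for the $\sigma$-algebras and operators of the two views.

**Theorem 4.1 (Dichotomy).** Let $\mathcal I$ be convergent.

1. If there is no OT on $\mathcal I$, then every no-input PPT protocol satisfies $P_{\mathsf A}P_{\mathsf B}=P_{\mathsf B}P_{\mathsf A}$. Consequently, $\mathcal F_{\mathsf A}$ and $\mathcal F_{\mathsf B}$ are independent given $\mathcal C=\mathcal F_{\mathsf A}\cap\mathcal F_{\mathsf B}$.
2. If there is no KA on $\mathcal I$, then moreover $P_{\mathsf A}P_{\mathsf B}=P_T$.

**Lemma 4.2 (OT from a violation of Cauchy-Schwarz).** For all positive rationals $\theta,\alpha,\epsilon_a,\epsilon_b$ with $\alpha>\epsilon_a\epsilon_b$, there is an oracle-aided PPT protocol with the following property. Give it a no-input PPT protocol, and variables $a,b\in[-1,1]$ computable from $V_{\mathsf A},V_{\mathsf B}$, respectively. It is then a $\theta$-weak OT on every convergent set on which
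$$\langle a,b\rangle\ge\alpha,\qquad\|P_{\mathsf B}a\|\le\epsilon_a,\qquad\|P_{\mathsf A}b\|\le\epsilon_b .$$
The lemma also holds when $V_{\mathsf A},V_{\mathsf B}$ are only parts of the views. Security then holds against adversaries that see only these parts of each run.

### 4.1 Proving the Main Theorems

Let $\Pi$ have error $D$ for $g$. By shifting and scaling, assume that $g$ has mean zero and $|g|\le1$. Fix a convergent set $\mathcal I$ and a constant $L$. We use two experiments.

> **Experiment 4.3 (Global).** Run $\Pi(X,Y)$. Choose independent uniform labels $\ell_1,\dots,\ell_n\in[L]$.
>
> - $\mathsf A$'s view at stage $j$ is $V_{\mathsf A}$, the labels, and $\{Y_i:\ell_i>j\}$. Its operator is $P_j$.
> - $\mathsf B$'s view at stage $j$ is $V_{\mathsf B}$, the labels, and $\{X_i:\ell_i<j\}$. Its operator is $Q_j$.
>
> **Experiment 4.4 (Local).** Do the same, but also publish a uniform index $I\in[n]$. Entry $I$ gets no label, and neither $X_I$ nor $Y_I$ is revealed. The operators are $\bar P_j$ and $\bar Q_j$.

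Party $\mathsf A$ sees less as $j$ grows, and $\mathsf B$ sees more. For all $j,k$, the stage-$j$ view of $\mathsf A$ and the stage-$k$ view of $\mathsf B$ arise together in a no-input protocol: run $\Pi$ on random inputs, then publish the labels and the relevant entries. So if there is no OT on $\mathcal I$, Theorem 4.1 gives
$$P_jQ_k=Q_kP_j\quad\text{and}\quad\bar P_j\bar Q_k=\bar Q_k\bar P_j\qquad\text{for all }j,k.\tag{2}$$

In the local limit space, write $x^*=X_I$, $y^*=Y_I$ and $z^*=g(x^*,y^*)$. The parties' *forecasts* are the random distributions
$$p_j(u)=\bar Q_j\mathbf 1[x^*=u],\qquad q_j(v)=\bar P_j\mathbf 1[y^*=v].$$

**Lemma 4.5 (Main lemma).** Assume there is no OT on $\mathcal I$, and let $L=M^2$.

1. Given $(p_j,q_j)$, the pair $(x^*,y^*)$ has distribution $p_j\times q_j$.
2. $\frac1L\sum_{j=1}^L\mathbb E\,\mathrm{Int}(p_j,q_j)\le D+O(M^{-1/2})$.

The proof is in Section 4.2. To derive the theorems from it, we convert forecasts into compressors.

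**Claim 4.6.** $\mathrm{Leak}(\Pi)\ge\frac1L\sum_j\mathbb E[2\log|\Sigma|-H(p_j)-H(q_j)]$. If there is no KA on $\mathcal I$, the same bound holds for $\mathrm{Leak}^{\rm ext}(\Pi)$.

*Proof.* Fix $\eta>0$. Mix $p_j$ slightly with the uniform distribution and apply Proposition 3.3(1). This gives a forecast $\hat p_j$, bounded away from zero and computable from $\mathsf B$'s local stage-$j$ view, such that
$$\mathbb E\log(1/\hat p_j(x^*))\le\mathbb EH(p_j)+\eta .$$

The compressor draws the labels from its coins and encodes $X$ in increasing order of label. For an entry $i$ with label $j$, it uses $\hat p_j$ with $I=i$. This needs only $V_{\mathsf B}$ and entries already encoded. The forecast does not depend on $\ell_i$, so the expected length is at most $\frac nL\sum_j\mathbb E\log(1/\hat p_j(x^*))+2$. Encode $Y$ likewise, in decreasing order of label, and let $\eta\to0$.

For the second statement, apply Theorem 4.1(2) to the local protocol in which $\mathsf A$ reveals the entries with labels below $j$ and $\mathsf B$ reveals nothing. It shows that $p_j$ can be approximated with $T$ in place of $V_{\mathsf B}$. The symmetric statement holds for $q_j$, so an eavesdropper can run both compressors. ∎

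**Proof of Theorem 1.6.** Suppose io-OT does not exist. Choose $j\in[L]$ uniformly and consider $(p_j,q_j)$. By Lemma 4.5, this pair is feasible in the definition of $R_g(D+O(M^{-1/2}))$. Claim 4.6 and right-continuity give $\mathrm{Leak}(\Pi)\ge R_g(D)$ as $M\to\infty$. If io-KA does not exist, then neither does io-OT, and the same argument bounds $\mathrm{Leak}^{\rm ext}(\Pi)$. ∎

**Proof of Theorem 1.3.** We show that $R_g\ge R$ for $g(u,v)=uv$. Let $s$ and $t$ be the squared means of $p$ and $q$. Then $\mathrm{Int}(p,q)=(1-s)(1-t)$ and $1-H(p)=\phi(s)$, where
$$\phi(s)=1-h\Big(\frac{1-\sqrt s}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{s^k}{2k(2k-1)} .$$
The series shows that $\phi$ is increasing and convex, and that $(1-s)\phi'(s)$ is decreasing.

Put $w=1-(1-s)(1-t)$, so that $w\ge t$. For $s,t<1$,
$$\frac{\partial}{\partial t}\phi(w)=\frac{(1-w)\phi'(w)}{1-t}\le\phi'(t).$$
Integrating from $t=0$ gives $\phi(w)\le\phi(s)+\phi(t)$, which extends to the boundary by continuity. By Jensen's inequality, every feasible pair satisfies
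$$\mathbb E[\phi(s)+\phi(t)]\ge\phi(\mathbb Ew)\ge\phi(1-D)=R(D).\qquad∎$$

**Proof of Corollary 1.5.** Suppose io-OT does not exist. For every event $E$ in $\mathsf B$'s local $\sigma$-algebra, CDP and Proposition 3.3(1) give
$$\Pr[E,\ x^*=u]\le e^\varepsilon\Pr[E,\ x^*=-u]+\delta/2 .$$
Let $\tau=(1-2\delta)/(2+2e^\varepsilon)$, and take $E=\{p_j(-u)\le\tau\}$. Then $\Pr[E]\,(1-\tau-e^\varepsilon\tau)\le\delta/2$, so $\Pr[E]\le\delta/(1+2\delta)$.

The same bound holds for both values of $u$, and for $q_j$. So with probability at least $\frac{1-2\delta}{1+2\delta}$, all four forecast probabilities exceed $\tau$. In that case $\mathrm{Int}(p_j,q_j)\ge4\tau^2$. Lemma 4.5(2) gives $D\ge4\tau^2\frac{1-2\delta}{1+2\delta}$. ∎

### 4.2 Proving Lemma 4.5

We start with the step that passes from subset sums to single entries. Like the reconstruction argument of [HMST22], it examines how an estimator depends on each coordinate of a random subset. It uses no cryptographic assumption.

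If $r$ is an efficient variable of the local experiment, let $r_i$ be the variable of the global experiment obtained by setting $I=i$. Note that $r_i$ does not depend on $\ell_i$. Call $r$ *blind to* $J\subseteq[L]$ if replacing labels in $J$ by other labels in $J$ never changes it.

**Claim 4.7.** Let $j\in J\subseteq\{1,\dots,j\}$, and put $\sigma_i=\mathbf 1[\ell_i=j]-\mathbf 1[\ell_i\in J]/|J|$. Let $r$ be a bounded efficient variable that is blind to $J$. Then $G=n^{-1/2}\sum_i\sigma_ir_i$ is an efficient variable, and
$$\|P_jG\|\le L^{-1/2}\,\|\bar P_jr\| .$$
The same holds for $Q_j,\bar Q_j$ when $j\in J\subseteq\{j,\dots,L\}$.

*Proof.* Work at a fixed $\kappa$. Let $\mathcal G$ consist of the execution of $\Pi$, the tape, and the labels with all values in $J$ merged. Given $\mathcal G$, the $r_i$ are fixed, and the $\sigma_i$ are independent with mean zero and variance at most $1/|J|$. In particular, $G$ has bounded fourth moment.

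Let $f$ be bounded and computable from $\mathsf A$'s global stage-$j$ view. Put $f_i=\mathbb E[f\sigma_i\mid\mathcal G]$, which vanishes unless $\ell_i\in J$. Bessel's inequality gives $\sum_if_i^2\le\mathbb E[f^2\mid\mathcal G]/|J|$. Hence, for a uniform index $I$,
$$\mathbb E[fG]=\frac{|J|}L\,\mathbb E\big[\sqrt n f_I\,r_I\ \big|\ \ell_I\in J\big],\qquad\mathbb E\big[nf_I^2\ \big|\ \ell_I\in J\big]\le\frac L{|J|^2}\,\mathbb Ef^2 .$$

Conditioning on $\ell_I\in J$ does not affect the local experiment, where $\ell_I$ is absent. No entry of $Y$ with a label in $J$ is revealed at stage $j$. So from its local view, $\mathsf A$ can assign $I$ a label in $J$, resample all labels in $J$, and evaluate $f$. Repeating this $n^3$ times computes $\sqrt nf_I$ with $L^2$ error $o(1)$.

Proposition 3.3(2) now gives $|\langle f,G\rangle|\le L^{-1/2}\|f\|\,\|\bar P_jr\|$. The claim follows from Proposition 3.3(1). ∎

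Let $S_j=n^{-1/2}\sum_{i:\ell_i=j}g(X_i,Y_i)$. These variables are orthogonal, have bounded fourth moments, and satisfy $\|S_j\|^2\le1/L$. Assume from now on that there is no OT on $\mathcal I$, and define
$$\xi_j=(1-P_j)(1-Q_j)S_j,\qquad d_j=\|(1-\bar P_j)(1-\bar Q_j)z^*\|^2 .$$
By (2),
$$\|\xi_j\|^2=\langle(1-P_j)S_j,(1-Q_j)S_j\rangle,\qquad d_j=\langle(1-\bar P_j)z^*,(1-\bar Q_j)z^*\rangle.\tag{3}$$

**Claim 4.8.** $\sum_j\|\xi_j\|^2\le D$.

**Claim 4.9.** For $M<j\le L-M$, let $e_j=\|\bar P_jz^*-\bar P_{j+M}z^*\|$ and $e'_j=\|\bar Q_jz^*-\bar Q_{j-M}z^*\|$. Then
$$\big|L\|\xi_j\|^2-d_j\big|=O(e_j+e'_j+M^{-1/2}).$$

Both claims are proved after we deduce the lemma.

**Proof of Lemma 4.5.** Party $\mathsf A$ knows $x^*$, so (2) shows that $p_j$ is measurable for both parties at stage $j$. The same holds for $q_j$. For bounded measurable $\psi$, conditioning first on $\mathsf B$'s view and then on $\mathsf A$'s gives
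$$\mathbb E\big[\mathbf 1[x^*=u]\,\mathbf 1[y^*=v]\,\psi(p_j,q_j)\big]=\mathbb E\big[p_j(u)\,q_j(v)\,\psi(p_j,q_j)\big].$$
This proves the first item.

Extend $g$ bilinearly to distributions. Then
$$(1-\bar P_j)(1-\bar Q_j)z^*=g(x^*,y^*)-g(x^*,q_j)-g(p_j,y^*)+g(p_j,q_j).$$
This is the residual of the best additive approximation to $g$ under $p_j\times q_j$. Hence $d_j=\mathbb E\,\mathrm{Int}(p_j,q_j)$.

The increments $\bar P_jz^*-\bar P_{j+1}z^*$ are orthogonal, and their squared norms sum to at most $1$. So $\sum_je_j^2\le M$, and $\frac1L\sum_je_j\le\sqrt{M/L}=M^{-1/2}$. The same holds for $e'_j$. The $2M$ stages outside Claim 4.9 contribute at most $2/M$ to the average of $d_j$. Claims 4.8 and 4.9 therefore give $\frac1L\sum_jd_j\le D+O(M^{-1/2})$. ∎

**Proof of Claim 4.8.** By (2), $P_j\xi_j=Q_j\xi_j=0$. The operator $P_{j-1}$ fixes $S_j$ and commutes with $P_j$ and $Q_j$, so it fixes $\xi_j$. Thus for $k>j$, the variable $\xi_k$ is measurable for $\mathsf A$ at stage $j$, and is orthogonal to $\xi_j$.

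Let $S=\sum_jS_j$, and let $Z'$ be $Z/\sqrt n$ clipped to $[-K,K]$. The fourth-moment bound on $S$ gives $\|S-Z'\|\le\sqrt D+O(1/K)$.

At stage $j$, party $\mathsf A$ knows $Z'$ and every $S_k$ with $k>j$, while $\mathsf B$ knows every $S_k$ with $k<j$. Therefore
$$\langle S-Z',\xi_j\rangle=\langle S_j,\xi_j\rangle=\|\xi_j\|^2 .$$
Bessel's inequality gives $\sum_j\|\xi_j\|^2\le\|S-Z'\|^2$. Let $K\to\infty$. ∎

**Proof of Claim 4.9.** Let $J=\{j-M+1,\dots,j\}$, $J'=\{j,\dots,j+M-1\}$ and $W=J\cup J'$. Fix $\eta>0$. Choose $\hat z\in[-1,1]$ computable from $\mathsf A$'s local view at stage $j+M$, within distance $\eta$ of $\bar P_{j+M}z^*$. Choose $\hat z'$ likewise for $\mathsf B$ at stage $j-M$.

We may assume that both are blind to $W$. To arrange this, let them first replace every label in $W$ by a fresh uniform label in $W$, taken from the tape. No entry with such a label is revealed in their views. So their squared errors in estimating $z^*$ are unchanged. By the Pythagorean theorem, so are their distances from the optimal estimates.

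Put $r=z^*-\hat z$ and $r'=z^*-\hat z'$. Let $\sigma_i,G$ be as in Claim 4.7 for $(J,r)$, and let $\sigma'_i,G'$ be the analogues for $(J',r')$. Then
$$S_j=G+n^{-1/2}\sum_i\sigma_i\hat z_i+\frac1M\sum_{k\in J}S_k .$$
Party $\mathsf A$ can compute the middle term at stage $j$. The last term has norm at most $(ML)^{-1/2}$. Also $\bar P_jr=\bar P_jz^*-\hat z$ has norm at most $e_j+\eta$. By Claim 4.7,
$$\|(1-P_j)S_j-G\|\le L^{-1/2}(e_j+\eta+M^{-1/2}).\tag{4}$$
The symmetric bound holds for $(1-Q_j)S_j-G'$, with $e'_j$.

We now compute $\langle G,G'\rangle$. Condition on the execution, the tape, and the labels with $W$ merged. Then all $r_i,r'_i$ are fixed, and the pairs $(\sigma_i,\sigma'_i)$ are independent with mean zero. So only the diagonal terms survive. Since $J\cap J'=\{j\}$, we have $\sigma_i\sigma'_i=(1-1/M)^2\,\mathbf 1[\ell_i=j]$. Moreover, $r_ir'_i$ is independent of $\ell_i$. Hence
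$$L\langle G,G'\rangle=(1-1/M)^2\langle r,r'\rangle.\tag{5}$$

Finally, $\|r-(1-\bar P_j)z^*\|\le e_j+\eta$, and similarly for $r'$. The norms of $r,r',\sqrt LS_j,\sqrt LG$ and $\sqrt LG'$ are all $O(1)$. Combine (3), (4) and (5), and let $\eta\to0$. ∎

### 4.3 The Black-Box Case

**Proof of Theorem 1.4.** Use the global experiment with $L=4$, with both parties at stage $2$. Let $a$ and $b$ be the values $Z/\sqrt n-S_3-S_4$ and $S_1$, clipped to $[-K,K]$. Fix any convergent set.

Since $\phi(s)\ge s/(2\ln2)$, Claim 4.6 shows that $\|\bar P_2z^*\|$ and $\|\bar Q_2z^*\|$ are $O(\sqrt c)$. Apply Claim 4.7 to $r=z^*$, with $J=\{1,2\}$ for $\mathsf A$ and $J=\{2,3,4\}$ for $\mathsf B$. As $\|S_k\|^2=1/4$, we get
$$\|P_2S_1\|\le\big\|\tfrac12(S_1+S_2)\big\|+O(\sqrt c)=8^{-1/2}+O(\sqrt c),$$
$$\|Q_2(S_1+S_2)\|\le\big\|S_1+\tfrac13(S_2+S_3+S_4)\big\|+O(\sqrt c)=3^{-1/2}+O(\sqrt c).$$
On the other hand, $\langle S_1+S_2,S_1\rangle=1/4>24^{-1/2}$.

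The variables $a,b$ are within $O(\sqrt c+1/K)$ of $S_1+S_2$ and $S_1$. So for suitable universal $c$ and $K$, the pair $a/K,b/K$ satisfies the hypothesis of Lemma 4.2 with universal constants. One fixed protocol is thus a $\theta$-weak OT on every convergent set. Every infinite set has a convergent subset, so the protocol is a $\theta$-weak OT for all large $\kappa$. Apply Theorem 3.2.

For key agreement, repeat the argument with the partial views $(T,X)$ and $(T,Y)$ of $\Pi$. Their leakage is at most $2\,\mathrm{Leak}^{\rm ext}(\Pi)$, because an eavesdropper can write one input in full and compress the other. After the resulting weak OT, $\mathsf B$ announces its choice bit, which we denote here by $d$. The keys are $m_d$ and $m$.

Suppose an eavesdropper $E$, given the transcript and $d$, guesses $m_d$ with probability $\frac12+\beta$. Given $1-d$ instead, it guesses $m_{1-d}$ with probability at most $\frac12+\theta$. Now let $\mathsf A$ pick a random $d'$, and guess $d=d'$ exactly when $E$, given $d'$, outputs $m_{d'}$. This guess is correct with probability at least $\frac12+\frac{\beta-\theta}2$. Hence $\beta\le3\theta$, and we take $\theta\le\theta_0/3$. ∎

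## 5 A Dichotomy for Oblivious Transfer

We first derive Theorem 4.1 from Lemma 4.2.

**Proof of Theorem 4.1.** Suppose there is no OT on $\mathcal I$. By Lemma 4.2 and Theorem 3.2,
$$\langle a,b\rangle\le\|P_{\mathsf B}a\|\,\|P_{\mathsf A}b\|$$
for all bounded $a,b$ computable from the respective views. By density, this holds for all $a\in L^2(\mathcal F_{\mathsf A})$ and $b\in L^2(\mathcal F_{\mathsf B})$.

Take $b=P_{\mathsf B}a$. Then $\|b\|^2\le\|b\|\,\|P_{\mathsf A}b\|$, which forces $P_{\mathsf A}b=b$. Thus $P_{\mathsf B}P_{\mathsf A}=P_{\mathsf A}P_{\mathsf B}P_{\mathsf A}$. The right side is self-adjoint, so the operators commute, and their product is $\mathbb E[\,\cdot\mid\mathcal C]$. For bounded $a,b$ as above, it follows that
$$\mathbb E[ab\mid\mathcal C]=\mathbb E[a\,P_{\mathsf A}b\mid\mathcal C]=\mathbb E[a\mid\mathcal C]\,\mathbb E[b\mid\mathcal C].$$

Now suppose there is no KA on $\mathcal I$. Then there is no OT either, and it remains to show $\mathcal C\subseteq\mathcal F_T$. Otherwise, some $\mathcal C$-measurable sign $s$ has $\|P_Ts\|<\rho$ for some $\rho<1$. Choose $k$ with $\rho^k<\theta_0$. Approximate $s$ by signs $a,b$ computable by the two parties, so closely that $\|P_Ta\|<\rho$ and $\Pr[a\ne b]<\theta_0/k$. By Proposition 3.3(3), multiplying these signs over $k$ independent runs gives a $\theta_0$-weak KA. This contradicts Theorem 3.2. ∎

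### 5.1 Proving Lemma 4.2

Assume $\theta,\alpha\le1$, and put $\beta=\theta/2$. We first normalize the variables.

- If $\epsilon_a>\epsilon_b$, multiply $a$, $\alpha$ and $\epsilon_a$ by $\epsilon_b/\epsilon_a$. Treat the opposite case symmetrically. Both leakage bounds are now one number $\epsilon$, with $\epsilon^2<\alpha$.
- Replace $a,b$ by their products over $k$ independent runs. By Proposition 3.3(3), the bounds become $\alpha^k$ and $\epsilon^k$. Choose $k$ so that $(\epsilon^2/\alpha)^k\le\beta^3/16$.
- Multiply both variables by the same public random sign.

After renaming, we have
$$\mathbb Ea=\mathbb Eb=0,\qquad\mu:=\langle a,b\rangle\ge\alpha,\qquad\|P_{\mathsf B}a\|^2,\ \|P_{\mathsf A}b\|^2\le\alpha\beta^3/16.\tag{6}$$

Let $N=\lceil1/(\alpha\beta)\rceil$, so that $N\le2/(\alpha\beta)$. Let $\mathcal R$ be the set of the eight pairs $((m_0,m_1),(c,m))$ with $m=m_c$.

> **Protocol 5.1.** Make up to $\kappa$ independent attempts, and stop at the first success. In each attempt:
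>
> 1. $\mathsf A$ privately samples $u\leftarrow\{0,1\}^2$, and $\mathsf B$ privately samples $v\leftarrow\{0,1\}^2$.
> 2. For each $(u',v')\in\mathcal R$, the parties run the given protocol $N$ times. For each such run $i$, they set $s_i=\mathbf 1[u=u']$ and $t_i=\mathbf 1[v=v']$.
> 3. For each run $i$, $\mathsf A$ says "yes" with probability $(1+s_ia_i)/2$, and $\mathsf B$ says "yes" with probability $(1+t_ib_i)/2$.
> 4. The attempt succeeds if every answer is "yes". Then $\mathsf A$ outputs $u$ and $\mathsf B$ outputs $v$.

**Correctness.** Given $(u,v)$, the success probability of an attempt tends to $4^{-8N}w_{uv}$, where
$$w_{uv}=\prod_i(1+s_it_i\mu)=\begin{cases}(1+\mu)^N&(u,v)\in\mathcal R,\\1&\text{otherwise.}\end{cases}$$
This probability is a positive constant, so some attempt succeeds except with negligible probability. The set $\mathcal R$ contains half of all pairs, and $(1+\mu)^N\ge1/\beta$. Hence $\Pr[e=1]\le\beta+o(1)$.

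**Security.** Fix $(u,v)$, and consider a Boolean test of $\mathsf B$'s view. The failed attempts are independent of the successful one and can be simulated. The coins behind $\mathsf B$'s "yes" answers can be resampled from the $b_i$. So we may regard the test as a PPT function $f$ of $v$ and of $\mathsf B$'s views in the $8N$ runs of the successful attempt.

Put $\hat a_i=P_{\mathsf B}a_i$. By Proposition 3.3(3), the acceptance probability of the test, given outputs $(u,v)$, tends to
$$\frac1{w_{uv}}\mathbb E\Big[f\prod_i(1+t_ib_i)(1+s_ia_i)\Big]=\mathbb E_\nu[f\Lambda],\qquad\text{where }\ \Lambda=\prod_i\frac{1+s_i\hat a_i}{1+s_it_i\mu}.$$
Here $\nu$ is the probability measure on the limit space with density $\prod_i(1+t_ib_i)$. It does not depend on $u$.

Under $\nu$, the factors of $\Lambda$ are independent. Each has mean one, because $\mathbb E\hat a_i=\mathbb Eb_i=0$ and $\langle\hat a_i,b_i\rangle=\mu$. Only $2N$ factors have $s_i\neq0$, and each of those has variance at most $2\|\hat a_i\|^2$. By (6),
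$$\mathbb E_\nu(\Lambda-1)^2\le\exp\big(4N\alpha\beta^3/16\big)-1\le e^{\beta^2/2}-1\le\beta^2 .$$
So the test accepts with probability within $\beta+o(1)$ of $\mathbb E_\nu f$, a number that does not depend on $u$.

Given $v$ and the error bit $e$, exactly two values of $u$ are possible. They differ in $m_{1-c}$ and are equally likely. Hence $\mathsf B$ guesses $m_{1-c}$ with probability at most $\frac12+\beta+o(1)$.

The calculation is symmetric in the parties. Given $u$ and $e$, the two possible values of $v$ differ in $c$ and are equally likely. So the same bound holds for $\mathsf A$'s guess of $c$. Since $\beta<\theta$, the lemma follows. ∎

## 6 Inner Product Modulo Two and Disjointness

**Proof of Theorem 1.7(1).** Run $\Pi$, and then publish a uniform index $I$ together with $X_{<I}$ and $Y_{>I}$. Party $\mathsf A$ can compute $a=Z\oplus\bigoplus_{i>I}X_iY_i$, and $\mathsf B$ can compute $b=\bigoplus_{i<I}X_iY_i$. In the limit space, $a\oplus b=X_IY_I$ almost surely.

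By Theorem 4.1, the pairs $(a,X_I)$ and $(b,Y_I)$ are independent given $\mathcal C$. Suppose both $X_I$ and $Y_I$ take both values with positive conditional probability. Then there are bits with $a_u\oplus b_v=uv$ for all $u,v\in\{0,1\}$. Summing these four equations gives $0=1$.

So almost surely, one of the two conditional distributions is a point mass, and their entropies sum to at most $1$. By commutation, these distributions are the parties' forecasts. Encode $X$ from left to right and $Y$ from right to left, as in Claim 4.6. This gives $\mathrm{Leak}(\Pi)\ge1$. ∎

**Proof of Theorem 1.7(2).** We carry out the argument of [BJKS04] in the limit space. The parties publicly sample $I$, $X_{<I}$ and $Y_{>I}$. They privately complete their inputs outside $I$ according to the input distribution. They set $X_I,Y_I$ to independent uniform bits and run $\Pi$. The sets intersect exactly when $X_I=Y_I=1$.

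Let $\pi_{uv}$ be the probability measure on $\mathcal C$ conditioned on $(X_I,Y_I)=(u,v)$. By Theorem 4.1, its density has the form $4p(u)q(v)$. Hence the Hellinger distance between $\pi_{00}$ and $\pi_{11}$ equals that between $\pi_{01}$ and $\pi_{10}$.

The output is $\mathcal C$-measurable, so $\pi_{00}$ and $\pi_{11}$ have statistical distance at least $1/3$. By the triangle inequality, one of $\pi_{10},\pi_{01}$ has statistical distance $\Omega(1)$ from $\pi_{00}$. Say it is $\pi_{10}$.

By Proposition 3.3(1), an efficient test of $\mathsf B$'s view distinguishes these two cases with constant advantage. That view can be generated from $V_{\mathsf B}$, $I$ and $X_{<I}$. Under the original input distribution, $X_i$ is uniform when $Y_i=0$ and is fixed otherwise. The test predicts the uniform entries with constant advantage, on average over $i$. Arithmetic coding therefore saves $\Omega(n)$ bits below $H(X\mid Y)$. ∎

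## 7 Condensing Computational Santha-Vazirani Sources

This section is independent of the previous ones. Write $x^{\oplus i}$ for $x$ with entry $i$ flipped. Norms here are Euclidean.

**Definition 7.1.** An ensemble $X$ over $\{-1,1\}^n$ is a *computational $e^{-\varepsilon}$-strong SV source* if
$$\mathbb EF(X^{\oplus i})\le e^\varepsilon\,\mathbb EF(X)+\mathrm{neg}(\kappa)$$
for every polynomial-size circuit family $F$ with values in $[0,1]$, and every $i=i(\kappa)$.

Equivalently, a circuit that predicts $X_i$ from the other entries, and may abstain, is right at most $e^\varepsilon$ times as often as it is wrong, up to a negligible term. This is the notion of [HMST22], taken against circuits and with abstention made explicit. Without abstention, a source could equal a fixed string with constant probability, and condensing would be impossible.

We may assume $e^{3\varepsilon}\le\sqrt n$. Let $U$ be the projection onto the eigenvectors of $\mathbb E[YY^\top]$ with eigenvalue at most $2$. The trace of this matrix is $n$, so $U$ has rank at least $n/2$. Moreover,
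$$\mathbb E\langle v,UY\rangle^2\le2\|v\|^2\qquad\text{for all }v\in\mathbb R^n.\tag{7}$$
Put $\alpha=1/(1+e^\varepsilon)$ and $\lambda=\alpha^2/16$.

**Claim 7.2.** $\Pr[\|UY\|^2<\lambda n]=O(e^{4\varepsilon}/n)$.

**Claim 7.3.** For every $z$, $\ \mathbb E\big[\|UY\|^2\,\mathbf 1[\langle X,Y\rangle=z]\big]=O(e^\varepsilon\sqrt n)$.

**Proof of Theorem 1.9.** By the two claims,
$$\Pr[\langle X,Y\rangle=z]=O\Big(\frac{e^\varepsilon\sqrt n}{\lambda n}+\frac{e^{4\varepsilon}}n\Big)=O\Big(\frac{e^{3\varepsilon}}{\sqrt n}\Big).\qquad∎$$

**Proof of Claim 7.2.** The Cholesky decomposition gives linear functions $l_i$ and weights $0<c_i\le2$ with
$$y^\top(U+\lambda\,\mathrm{Id})\,y=\sum_ic_i\,(y_i-l_i(y_{<i}))^2 .$$
The product of the $c_i$ is the determinant, which is at least $\lambda^{n/2}$. By the AM-GM inequality, $\sum_ic_i\ge\sqrt\lambda\,n$.

Let $E_i=\mathbf 1[Y_i\ne\mathrm{sign}(l_i(Y_{<i}))]$, with $\mathrm{sign}(0)=1$. Then $(Y_i-l_i(Y_{<i}))^2\ge E_i$. Threshold functions have polynomial-size circuits. So Definition 7.1 gives $\mathbb E[F(Y_{<i})(\alpha-E_i)]\le\mathrm{neg}(\kappa)$ for every nonnegative, polynomially bounded, polynomial-size $F$.

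Put $\Gamma_i=\sum_{k\le i}c_k(\alpha-E_k)$, and write $t_+=\max(t,0)$. Then
$$(\Gamma_i)_+^2\le(\Gamma_{i-1})_+^2+2c_i(\Gamma_{i-1})_+(\alpha-E_i)+4 .$$
Taking expectations and summing gives $\mathbb E(\Gamma_n)_+^2\le4n+o(1)$.

If $\|UY\|^2<\lambda n$, then $\sum_ic_iE_i<2\lambda n$, and so $\Gamma_n>\alpha\sqrt\lambda\,n-2\lambda n=2\lambda n$. Markov's inequality completes the proof. ∎

**Proof of Claim 7.3.** Let $f(w)=\mathbf 1[w>z]$, and define the vector
$$\psi(x)=\mathbb E_Y[f(\langle x,Y\rangle)\,UY].$$
By (7), $\|\psi(x)\|\le\sqrt2$, so $\sum_i|\psi_i(x)|\le\sqrt{2n}$.

By Hoeffding's inequality and a union bound, polynomially many fixed samples of $Y$ approximate every $\psi_i(x)$ within $1/n$. So we may apply Definition 7.1 to these approximations, which gives
$$\sum_i\mathbb E|\psi_i(X^{\oplus i})|=O(e^\varepsilon\sqrt n).$$

For $s\in\{-1,1\}$ we have $f(w)-f(w-2s)=s\,f_1(w)-f_2(w)$, where
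$$f_1(w)=\frac{f(w+2)-f(w-2)}2,\qquad f_2(w)=\frac{f(w+2)+f(w-2)}2-f(w).$$
Apply this with $w=\langle X,Y\rangle$ and $s=X_iY_i$. Since $X$ and $Y$ are independent,
$$\sum_i\mathbb E\big[X_i(\psi_i(X)-\psi_i(X^{\oplus i}))\big]=\mathbb E\big[\|UY\|^2f_1(\langle X,Y\rangle)\big]-\mathbb E\big[\langle X,UY\rangle f_2(\langle X,Y\rangle)\big].$$
The left side is $O(e^\varepsilon\sqrt n)$. The last term is at most $\sqrt{2n}$ in absolute value, by (7) and $|f_2|\le1$. Finally, $f_1(w)\ge\frac12\mathbf 1[w=z]$, and the claim follows. ∎
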